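# Realisable Causal Attributions in Action Languages: a Representation Theorem and the Cost of Prevention

Claude

*Autonomous unpublished manuscript*

## Abstract

An ethical supervisor compares scenarios by asking which actions cause a harm in each of them. We ask which tables of answers can arise. We work in the deterministic action language of Sarmiento et al., with always-executable actions and with the NESS-causes computed by their logic program. We prove that a table can be realised without prevention if and only if it satisfies the strong axiom of revealed preference. The causes are then the best fully performed set of actions in one fixed ranking. With one prevention per scenario, every table can be realised, possibly at exponential size. Deciding whether the table of a given model has a prevention-free realisation is PSPACE-complete. Finally, we exhibit triggering conditions of linear length on $n$ actions for which reproducing the causes with at most $k$ preventions per scenario takes size $2^{\Theta(n/(k+1)+\log n)}$. The normal form assumed by the logic program thus cannot be reached cheaply by the usual auxiliary variables, if causes are to be preserved.

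## 1 Introduction

We aim to determine which causal verdicts can coexist in one model of the world. Sarmiento et al. (2022) formalise Wright's (1985) NESS test in an action language with concurrency and exogenous events, and they implement it in answer set programming. Given a context and a scenario, their program returns the causes of an outcome. When the scenario varies, the context defines a map from sets of performed actions to sets of causes. We call this map its *attribution*.

Our first purpose is to characterise the attributions that can occur. The answer depends on *prevention*, a relation that those authors leave for future work. We count a prevention whenever a literal used by a trigger, or the outcome itself, ceases to hold, and whenever a priority suppresses an event. Without prevention, the possible attributions are exactly the choice functions of a rational decision maker, however duplication and preemption are nested. With one prevention per scenario, every attribution is possible.

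Our second purpose is to measure what prevention saves when it is not logically needed. We prove a trade-off between the size of a context and its number of preventions, tight up to a constant factor in the exponent. The lower bound assumes no complexity conjecture and allows arbitrary auxiliary fluents, events, deletions and priorities.

Section 2 motivates the question, Section 3 gives the semantics, and Section 4 discusses earlier work. Section 5 presents the representation theorem. Section 6 treats prevention, and Section 7 concludes. The proofs are in the Appendix.

## 2 Causal Attributions in Computational Ethics

A modeller often starts from judgements about several cases and then looks for one context that reproduces them all. Two examples show what can happen.

**Example 1** (*pollution: a ranking*). In the running example of Sarmiento et al., wastewater from a speaker factory or from a medicine factory deprives a village of water. Let $s_0$ be speaker production at time 0. Let $m_0$ and $m_1$ be medicine production at times 0 and 1. In each of the eight scenarios, the actions that cause the harm at time 4 form the first fully performed set in the list
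$$\{s_0,m_0\},\quad \{s_0\},\quad \{m_0\},\quad \{m_1\}.$$
If there is no such set, there is no harm. The scenario $\{s_0,m_0\}$ is a case of duplication, and $\{s_0,m_1\}$ is a case of preemption.

**Example 2** (*pollution: a cycle*). Each of three factories suffices for the harm, and is its cause when producing alone. When exactly two produce, factory 1 preempts 2, factory 2 preempts 3, and factory 3 preempts 1. When all three produce, all three are causes.

No assignment of three arrival times explains Example 2. One might still hope to explain it by several races along different channels. We will see that no context without prevention does so, whatever its size.

A related difficulty concerns implementation. The soundness theorems of Sarmiento et al. assume conditions in subsumption-minimal disjunctive normal form (DNF), which can be exponentially long. The usual remedy gives each subformula an auxiliary variable (Tseitin, 1968). This preserves the scenarios in which the harm occurs, but a supervisor also needs the causes to be preserved. We therefore ask how small a context with a prescribed attribution can be.

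## 3 Action Language Semantics

We recall the semantics implemented by the programs $\pi_{\mathbb A}$ and $\pi_{\mathbb C}$ of Sarmiento et al. A state is a complete and coherent set of fluent literals. Formulas are built from literals with $\wedge$ and $\vee$.

**Definition 1** (context and run). A *context* $\kappa$ has finite sets of fluents, actions and exogenous events, an initial state $S(0)$, and a horizon $N$. Each event $e$ has a coherent set of effects $\mathit{eff}(e)$. Each exogenous event has a triggering formula $\mathit{tri}(e)$. Priorities form a strict partial order $>$ in which any two events with contradictory effects are comparable. We also fix an *outcome* fluent $d$ and a set $\Omega$ of *inputs*, which are timed actions $(a,t)$ with $0\le t<N$.

A *scenario* is a set $\sigma\subseteq\Omega$. At time $t<N$, an action $a$ is *triggered* if $(a,t)\in\sigma$, and an exogenous event $e$ is triggered if $S(t)\vDash\mathit{tri}(e)$. A triggered event *occurs* unless an event of higher priority occurs, in which case it is *overtaken*. Applying the effects of the occurring events to $S(t)$ gives $S(t+1)$.

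We write $n=|\Omega|\ge1$. We omit action preconditions, so that every scenario is executable. Causal chains stop at actions, so erasing preconditions changes neither the run nor the causes in a scenario where they hold.

A *value* is a subset of $\Omega$ or the symbol $\bot$, which means "false". The value $\varnothing$ means "true, with no action among the causes". We use three operations on values.

- *Joint causation:* $A\otimes B$ is $A\cup B$ if neither argument is $\bot$, and is $\bot$ otherwise.
- *Duplication:* $A\oplus B$ is the union of the arguments other than $\bot$, and is $\bot$ if both are $\bot$. An empty sum is $\bot$.
- *Preemption:* $A\gg B$ is $A$ if $A\neq\bot$, and is $B$ otherwise.

**Definition 2** (NESS-causing actions). Given a scenario, the value $[\psi]_t$ is $\bot$ when $S(t)\nvDash\psi$. Otherwise it is defined as follows.

- $[\psi\wedge\psi']_t=[\psi]_t\otimes[\psi']_t$ and $[\psi\vee\psi']_t=[\psi]_t\oplus[\psi']_t$.
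- $[l]_0=\varnothing$ for a literal $l\in S(0)$.
- $[l]_{t+1}=[l]_t$ if $l\in S(t)\cap S(t+1)$.
- If $l\in S(t+1)\setminus S(t)$, then $[l]_{t+1}$ is the union of the contributions of the events occurring at $t$ with effect $l$. An action $a$ contributes $\{(a,t)\}$, and an exogenous event $e$ contributes $[\mathit{tri}(e)]_t$.

This is the predicate `ness` of $\pi_{\mathbb C}$, restricted to actions. Theorem 2 of Sarmiento et al. identifies it with their set-based definition for conditions in their normal form. We take the program's relation as the definition throughout.

**Definition 3** (attribution). An *attribution* on $\Omega$ is a map $c$ sending each $\sigma\subseteq\Omega$ to $\bot$ or to a subset of $\sigma$. A context *realises* $c$ if, up to renaming its inputs, $[d]_N=c(\sigma)$ in every scenario $\sigma$.

**Definition 4** (prevention). A literal is *relevant* if it is $d$ or appears in a trigger. A *prevention* in a run is either:

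- a pair $(l,t)$ with $l$ relevant and $l\in S(t)\setminus S(t+1)$; or
- a pair $(e,t)$ with $e$ overtaken at $t$.

The *record* $R(\sigma)$ is the set of preventions in the run of $\sigma$. A context is *prevention-free* if all its records are empty.

The loss of a relevant literal counts even if no event was about to use it. Any context without priorities, and without negation in triggers or effects, is prevention-free. Example 1 is of this kind.

The *size* of a context counts its fluents, events, time points and priority pairs, plus the lengths of its effects and triggers. Shared subformulas count once.

A context is *flat* if it has no priorities, each event has one positive effect, and each trigger is a coherent nonempty conjunction of literals. Flat contexts meet the normal-form requirement of Sarmiento et al. Our upper bounds use flat contexts whose inputs are distinct actions at time 0. Our lower bounds do not assume this form.

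## 4 Related Causal Inquiries

The NESS relation above is an account of production in the sense of Hall (2004), who emphasised that production does not pass through double prevention. Our constructions in Section 6 exploit this fact. It is also known that causal verdicts depend on the chosen model. Halpern (2016) studies their instability when variables are added. Caltais et al. (2026) show that logically equivalent fault trees can have different causes. These works examine the verdicts of given models, whereas we characterise the tables of verdicts that some model yields.

In databases, $\otimes$ and $\oplus$ are the operations of lineage (Green, 2009). Keeping only the earliest derivations is close to the minimal-depth semantics of Bourgaux et al. (2022). Meliou et al. (2010) and Thapa and Staab (2026) describe causes through minimal sufficient sets of facts. Meliou et al. also show that a query listing the causes can need negation, because being a cause can be non-monotone. Our lower bound has a different source, since the attribution used in it is monotone.

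In choice theory, the equivalence between rankings and acyclic revealed preference is classical (Houthakker, 1950; Richter, 1966). Yang (2020) treats the choice of subsets. Alva (2018) shows that the property we call replay is the weak axiom of revealed preference. What we add is the equivalence with realisability in an action language.

Nebel (2000) measures planning constructs by the cost of compiling them away, and we do so with causes as the invariant. Our lower bound borrows the balanced-gate method of monotone arithmetic complexity (see Jerrum and Snir, 1982; Jukna, 2022) and the use of expanders in knowledge compilation (Bova et al., 2014). Those bounds restrict how conjunctions reuse variables. We make no such restriction, and we must also handle preemption and prevention. We know of no earlier representation theorem or size–prevention trade-off for this causal relation.

## 5 Attributions without Prevention

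**Definition 5** (ranking and revealed preference). An attribution $c$ is *ranked* if there is a list of subsets of $\Omega$ such that $c(\sigma)$ is the first listed set contained in $\sigma$, or $\bot$ if there is none.

A value $Y'$ taken by $c$ is *available* in $\sigma$ if $Y'=\bot$ or $Y'\subseteq\sigma$. For distinct values $Y,Y'$ taken by $c$, write $Y\succ Y'$ if $Y'$ is available in some $\sigma$ with $c(\sigma)=Y$. The *strong axiom of revealed preference* says that $\succ$ has no cycle.

**Definition 6** (potential). A *potential* for $c$ is a map $u:2^\Omega\to\mathbb N$ such that:

- (P1) $\tau\subseteq\sigma$ implies $u(\tau)\le u(\sigma)$;
- (P2) $u(\sigma)=0$ iff $c(\sigma)=\bot$;
- (P3) if $c(\sigma)\ne\bot$ and $\tau\subseteq\sigma$, then $u(\tau)=u(\sigma)$ iff $c(\sigma)\subseteq\tau$.

We connect contexts to these notions through circuits.

**Definition 7** (preemption circuit). A *preemption circuit* is an acyclic circuit with binary gates $\otimes$, $\oplus$ and $\gg$. Its leaves are the constants $\varnothing$ and $\bot$ and the inputs $x\in\Omega$. On a scenario $\sigma$, the leaf $x$ has value $\{x\}$ if $x\in\sigma$, and $\bot$ otherwise. We count leaves as gates and write $g(\sigma)$ for the value of a gate $g$.

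A child of $g$ *contributes* on $\sigma$ if its value is not $\bot$, unless it is the right child of a $\gg$ gate whose left child is not $\bot$. When the output is not $\bot$, the gates reached from it through contributing children, including the output itself, are *active*.

The value of an active internal gate is the union of the values of its contributing children.

**Proposition 1** (fixing the record). *Let $\kappa$ have size $s$, horizon $N$ and attribution $c$. For each record $R$ there is a preemption circuit $\Gamma_R$ whose output is $c(\sigma)$ whenever $R(\sigma)=R$. It has $O(s^2)$ gates, and at most $N$ gates $\gg$ on any path.*

**Proposition 2** (potentials of gates). *The attribution computed at any gate of a preemption circuit has a potential.*

**Proposition 3** (replay). *Let $c$ have a potential, and let $c(\sigma)\ne\bot$ and $c(\sigma)\subseteq\tau\subseteq\sigma$.*

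*(i) We have $c(\tau)=c(\sigma)$.*

*(ii) If $c$ is the output of a preemption circuit, then the same gates are active on $\sigma$ and on $\tau$. They have the same values and the same contributing children on both.*

**Theorem 1** (representation). *For an attribution $c$ on $n$ inputs, the following are equivalent.*

*(a) Some prevention-free context realises $c$.*

*(b) $c$ has a potential.*

*(c) $c$ satisfies the strong axiom of revealed preference.*

*(d) $c$ is ranked.*

*(e) Some flat context without negation, of size $O(n2^n)$ and horizon at most $n+2$, realises $c$.*

By (P3), when the outcome holds, an action $x$ is a NESS-cause exactly when $u(\sigma\setminus\{x\})<u(\sigma)$. Without prevention, the NESS test is therefore the but-for test applied to one monotone numerical refinement of the outcome. For this setting, that makes exact the idea of handling redundant causation by describing the effect more finely (see Lewis, 2000).

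**Example 3** (*pollution: the cycle needs prevention*). Example 2 has the replay property, since removing non-causes never changes the verdict. However, $\{1\}\succ\{2\}\succ\{3\}\succ\{1\}$. In every context that realises it, some scenario contains a prevention.

A ranking can have exponentially many entries, yet a linear horizon suffices. This horizon is asymptotically optimal.

**Proposition 4** (horizon). *There are ranked attributions on $n$ inputs whose prevention-free realisations all have horizon at least $n-O(\sqrt n\log n)$.*

## 6 Attributions with Prevention

### Expressiveness

A Boolean circuit *computes* $c$ if, from the characteristic vector of $\sigma$, it computes whether $c(\sigma)\neq\bot$ and which inputs belong to $c(\sigma)$.

**Theorem 2** (realisation with prevention). *Let $c$ be any attribution on $n$ inputs.*

*(i) A flat context of size $O(n2^n)$ realises $c$ with exactly one prevention in each run.*

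*(ii) Suppose that a Boolean circuit with $\gamma$ gates of fan-in at most two computes $c$. For every $k\ge1$, a flat context of size $O(\gamma+n2^{3n/k})$ realises $c$ with at most $k$ preventions in each run.*

Once one prevention is allowed, the formalism imposes no relation between the verdicts of different scenarios. A supervisor may therefore wish to know whether the verdicts of a given context depend on prevention.

**Theorem 3** (eliminability of prevention). *Given a context with its horizon in unary, it is PSPACE-complete to decide whether some prevention-free context, of any size, has the same attribution. Hardness holds for flat contexts.*

*Moreover, for every $n$ divisible by 6, some attribution on $n$ inputs is not ranked, although on each family of fewer than $2^{n/6}$ scenarios it agrees with a ranked attribution.*

### Succinctness

Let $\Phi$ be a formula without negation. Give each of its fluents, initially false, an action at time 0 that makes it true, and identify the action with the fluent. As in Sarmiento et al., a *backing* of $\Phi$ is a minimal set satisfying $\Phi$.

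**Definition 8** (attribution of a condition). $K_\Phi(\sigma)$ is the union of the backings contained in $\sigma$, or $\bot$ if there is none.

This is the attribution obtained when the minimal DNF of $\Phi$ triggers an event with effect $d$. That context is prevention-free, so prevention can only help by reducing size.

**Theorem 4** (size–prevention trade-off). *There are $\varepsilon>0$ and, for infinitely many $n$, negation-free formulas $\Phi_n$ with $n$ fluents and length $O(n)$, such that the following hold for all $k\ge0$.*

*(i) Suppose that a context has at most $k$ preventions in each run, and agrees with $K_{\Phi_n}$ on every scenario containing exactly one backing. Then its size is at least $2^{\varepsilon n/(k+1)}$.*

*(ii) The least size of a context realising $K_{\Phi_n}$ with at most $k$ preventions in each run is*
$$2^{\Theta\left(\frac{n}{k+1}+\log n\right)},$$
*with constants independent of $k$. The same holds for flat contexts.*

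Polynomial size is thus attainable exactly when $k=\Omega(n/\log n)$. If only the occurrence of the outcome matters, one auxiliary fluent per subformula gives a flat prevention-free context of size $O(n)$. For comparison, $\lceil\log_2(n+1)\rceil$ negations suffice to simulate any Boolean circuit at polynomial cost (Fischer, 1975).

Part (i) involves no disputed case of overdetermination. When a scenario contains exactly one backing, its elements are exactly the but-for causes. The bound therefore applies to any intended attribution that follows the but-for test in those scenarios.

## 7 Conclusion

Without prevention, the attributions of this action language are exactly the ranked ones. A cycle of revealed preference certifies that no amount of additional duplication or preemption will reproduce a modeller's judgements. One prevention per scenario removes this obstacle, but compact models can need $\Theta(n/\log n)$ of them, even for a single negation-free triggering condition.

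Two questions remain open. Our constants are poor, and we do not know the best exponent in Theorem 4. We have also not treated preventers as causes. If the causal relation is extended to include them, the constructions of Theorem 2 no longer apply, and the realisable attributions will need a new characterisation.

# Appendix

In the constructions, the *rule* $\psi\to f$ is an exogenous event with trigger $\psi$ and effect $f$. Each input $x$ is an action at time 0 whose effect is a fluent also called $x$. A clock consists of the rules $p_t\to p_{t+1}$. Only $p_0$ is initially true, so $p_t$ holds from time $t$ onward, with value $\varnothing$. A rule that fires when its effect already holds changes no value.

## Proofs of the Circuit Propositions

**Proof of Proposition 1.** Create a gate $g_{\psi,t}$ for each time $t$ and each $\psi$ that is $d$ or a subformula of a trigger. Translate $\wedge$ and $\vee$ by $\otimes$ and $\oplus$. For a literal $l$, let $g_{l,0}$ be $\varnothing$ if $l\in S(0)$, and $\bot$ otherwise.

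For an exogenous event put $g_{e,t}=g_{\mathit{tri}(e),t}$. For an action let $g_{a,t}$ be the leaf $(a,t)$, or $\bot$ if $(a,t)\notin\Omega$. Finally put
$$g_{l,t+1}=g'_{l,t}\gg\bigoplus_{e:\ l\in\mathit{eff}(e),\ (e,t)\notin R}g_{e,t},$$
where $g'_{l,t}$ is $\bot$ if $(l,t)\in R$, and is $g_{l,t}$ otherwise. Each time step adds $O(s)$ binary gates and one level of $\gg$ gates. The output is $g_{d,N}$.

Suppose $R(\sigma)=R$. We show $g_{\psi,t}(\sigma)=[\psi]_t$ by induction on $t$, and then on $\psi$. Only literals at time $t+1$ need an argument. The terms of the sum other than $\bot$ correspond exactly to the events occurring at $t$ with effect $l$. There are three cases.

- If $l\in S(t)\cap S(t+1)$, the left argument is $[l]_t\neq\bot$, as required.
- If $l\in S(t)\setminus S(t+1)$, then $(l,t)\in R$. An event with the opposite effect occurs, so none with effect $l$ does. Both arguments are $\bot$.
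- If $l\notin S(t)$, the left argument is $\bot$ and the sum is $[l]_{t+1}$. ∎

**Proof of Proposition 2.** The leaves $\bot$, $\varnothing$ and $x$ have as potentials $0$, $1$ and the indicator of $x\in\sigma$. Let $c_1,c_2$ have potentials $u_1,u_2$. In each case below, (P1) and (P2) are immediate. We check (P3) for $\tau\subseteq\sigma$ with $u(\sigma)>0$.

For $c_1\oplus c_2$ take $u=u_1+u_2$, and for $c_1\otimes c_2$ take $u=u_1u_2$. In both cases, $u(\tau)=u(\sigma)$ iff $u_i(\tau)=u_i(\sigma)$ for both $i$. This holds iff $\tau$ contains each $c_i(\sigma)$ other than $\bot$.

For $c_1\gg c_2$ let $M=\max u_2$. Put $u=M+u_1$ where $u_1>0$, and $u=u_2$ elsewhere. If $u_1(\sigma)>0$, then $u(\tau)=u(\sigma)$ iff $u_1(\tau)=u_1(\sigma)$, that is, iff $c_1(\sigma)\subseteq\tau$. If $u_1(\sigma)=0$, then $u=u_2$ on all subsets of $\sigma$. ∎

**Proof of Proposition 3.** (i) By (P3), $u(\tau)=u(\sigma)>0$. The subsets of $\tau$ with this potential are exactly those containing $c(\sigma)$. They are also exactly those containing $c(\tau)$. Hence $c(\tau)=c(\sigma)$.

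(ii) A gate $g$ active on $\sigma$ has $g(\sigma)\subseteq c(\sigma)\subseteq\tau$. By Proposition 2 and part (i), $g(\tau)=g(\sigma)$. A gate with value $\bot$ on $\sigma$ also has value $\bot$ on $\tau$, by (P1) and (P2). So each gate active on $\sigma$ has the same contributing children on both scenarios. Induction downward from the output finishes the proof. ∎

## Proofs of the Representation Theorem and the Horizon Bound

**Proof of Theorem 1.**

[(a)$\Rightarrow$(b)] The circuit $\Gamma_\varnothing$ computes $c$ on all scenarios. Apply Proposition 2.

[(b)$\Rightarrow$(c)] Put $u(\bot)=0$. Let $Y\succ Y'$ be witnessed by $\sigma$, so that $u(Y)=u(\sigma)$. We show $u(Y)>u(Y')$, which excludes cycles. This is clear if $Y'=\bot$. Otherwise $Y'\subseteq\sigma$, and $c(Y')=Y'$ by replay. Hence $u(Y)=u(\sigma)\ge u(Y')>0$. Equality would give $Y\subseteq Y'\subseteq\sigma$ by (P3), and then $Y'=c(Y')=Y$ by replay.

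[(c)$\Rightarrow$(d)] Extend $\succ$ to a linear order on the values taken by $c$. If $\bot$ is among them, it comes last. For every $\sigma$, the value $c(\sigma)$ precedes all other values available in $\sigma$. The values other than $\bot$ therefore form the required list.

[(d)$\Rightarrow$(e)] If the list is empty, let no event produce $d$. Otherwise delete repetitions, then repeat the last entry to obtain $Y_0,\dots,Y_{2^h-1}$ with $h\le n$. Use the rules
$$p_1\wedge\bigwedge Y_i\to f_i\qquad(0\le i<2^h),$$
$$p_{j+2}\wedge f_{i+2^j}\to f_i\qquad(0\le j<h,\ \ 0\le i<2^h,\ \ 2^{j+1}\mid i).$$

We claim that, when $2^j\mid i$, the value $[f_i]_{j+2}$ is the first of $Y_i,\dots,Y_{i+2^j-1}$ contained in $\sigma$, or $\bot$ if there is none. This is clear for $j=0$. Assume it for $j$, and let $2^{j+1}\mid i$.

If $f_i$ holds at time $j+2$, it keeps its value. Otherwise none of $Y_i,\dots,Y_{i+2^j-1}$ is contained in $\sigma$. The fluents $f_{i'}$ with $i<i'<i+2^j$ can be produced only from these sets, so they never hold. The rules of levels above $j$ are still blocked by the clock. Thus only the level-$j$ rule can produce $f_i$ at time $j+2$, and $[f_i]_{j+3}=[f_{i+2^j}]_{j+2}$. This proves the claim.

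Take $d=f_0$ and $N=h+2$. The size is $O(n2^n)$.

[(e)$\Rightarrow$(a)] A flat context without negation is prevention-free. ∎

**Proof of Proposition 4.** Let $m=\lfloor\sqrt n\rfloor\ge3$. Use $m$ marker inputs and $m$ blocks of $m-1$ inputs, both indexed modulo $m$. The remaining inputs are unused.

Call a subset of $\{1,\dots,m-1\}$ of size $\lfloor(m-1)/2\rfloor$ a *letter*. There are $Q\ge2^{m-1}/m$ letters. Take a de Bruijn word $a_1a_2\cdots$ with $L=Q^{m-1}$ windows of length $m-1$, all distinct (van Aardenne-Ehrenfest and de Bruijn, 1951). Let $Y_i$ consist of marker $i$ and, for $i\le j\le i+m-2$, the copy of $a_j$ in block $j$. Let $c$ be ranked by $Y_1,\dots,Y_L$.

The set $Y_i\cup Y_{i+1}$ has two markers, and one letter in each block. If it contains $Y_j$, then $j\equiv i$ or $j\equiv i+1$ modulo $m$, and the corresponding windows coincide. So $j\in\{i,i+1\}$, and
$$c(Y_i\cup Y_{i+1})=Y_i.$$
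Also $c(Y_i)=Y_i$ for every $i$. No input belongs to $m$ consecutive sets, because $Y_i$ has one marker and misses block $i-1$.

Consider a preemption circuit computing $c$. Proposition 3(ii), applied to $Y_i\subseteq Y_i\cup Y_{i+1}$, and monotonicity give the following.

$(*)$ Let $g$ be active on $Y_i$. Let $h$ be a child of $g$, other than the right child of a $\gg$ gate. If $h(Y_{i+1})\ne\bot$, then $h$ contributes on $Y_i$.

Let $D(g)$ be the largest number of $\gg$ gates on a path from $g$ to a leaf. Suppose that $g$ is active on $Y_i$ for all $i$ in an interval $I$, and that $g(Y_{\max I})\neq\varnothing$. We prove $|I|\le m2^{D(g)}$ by induction on $g$.

- If $g$ is a leaf, it is an input belonging to all these sets, so $|I|<m$.
- If $g$ is $\otimes$ or $\oplus$, choose a child whose value on $Y_{\max I}$ is a nonempty set. By $(*)$ it is active throughout $I$, and induction applies.
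- Let $g=h\gg h'$. By $(*)$, the indices with $h(Y_i)\ne\bot$ form an initial segment $I_1$ of $I$. The gate $h$ is active on $I_1$, and $h'$ is active on $I_2=I\setminus I_1$. If one segment is empty, induction applies to the other. Otherwise $h(Y_{\max I_1})\ne\varnothing$, since else replay would give $h(\varnothing)\ne\bot$ and $h$ would never be $\bot$. Induction bounds each segment by $m2^{D(g)-1}$.

For a prevention-free realisation of horizon $N$, apply this to the output of $\Gamma_\varnothing$. We obtain $L\le m2^N$, and hence $N\ge(m-1)^2-m\log_2m=n-O(\sqrt n\log n)$. ∎

## Proofs of Realisation and Eliminability

**Proof of Theorem 2.** We encode a set by the time at which a fluent becomes true, in the manner of race logic (Madhavan et al., 2014). For $B\subseteq\Omega$, list its $M=2^{|B|}$ subsets $Z_1,\dots,Z_M$ by nonincreasing cardinality. Define $r$ by $Z_r=\sigma\cap B$. Then $Z_r$ is the first listed set contained in $\sigma$.

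(i) Take $B=\Omega$ and $N=2M+1$. For each $i$, use the rules
$$p_i\wedge\neg h\wedge\neg b\wedge\bigwedge Z_i\to\begin{cases}h&\text{if }c(Z_i)\ne\bot,\\ b&\text{if }c(Z_i)=\bot,\end{cases}\qquad\qquad p_i\wedge\neg h\to e_i.$$
When $c(Z_i)\neq\bot$, add the output rule
$$p_{2M+1-i}\wedge e_i\wedge\neg b\wedge\bigwedge c(Z_i)\to d.$$

Exactly one rule of the first kind ever fires, namely rule $r$ at time $r$. So the run has exactly one prevention.

If $c(\sigma)=\bot$, then $b$ holds from time $r+1\le M+1$ and blocks every output rule. Otherwise $\neg h$ holds exactly up to time $r$. Then $e_i$ becomes true iff $i\le r$, and it does so by time $M+1$ with value $\varnothing$. Among these indices, $r$ has the earliest output rule. That rule fires because $c(\sigma)\subseteq\sigma$. Hence $[d]_N=c(\sigma)$. The size is $O(n2^n)$.

(ii) Part (i) covers $k=1$. For $k\ge2$, split $\Omega$ into $\min(n,\lfloor k/2\rfloor)$ blocks, each of size at most $3n/k+1$. For each block $B$, take fresh fluents and, for each $i$, the rules
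$$p_i\wedge\bigwedge Z_i\to h,\qquad p_i\wedge\neg h\to e_i,$$
$$p_{2M+1-i}\wedge e_i\to h',\qquad p_{2M+1-i}\wedge\neg h'\to e'_i.$$

As before, $e_i$ becomes true iff $i\le r$. Thus $\neg h'$ holds exactly up to time $2M+1-r$, and $e'_i$ becomes true iff $i\ge r$. Add the rules $e_i\wedge e'_i\to x^+$ for $x\in Z_i$, and $e_i\wedge e'_i\to x^-$ for $x\in B\setminus Z_i$. Then $x^+$ becomes true iff $x\in\sigma$, and $x^-$ becomes true iff $x\notin\sigma$. This happens by time $2M+2$, with value $\varnothing$.

Push the negations of the Boolean circuit to its inputs, at most doubling its size, and evaluate it on the fluents $x^+$ and $x^-$. Use one rule for each conjunction and two for each disjunction. All gates have settled by time $T=2\max_B2^{|B|}+2+2\gamma$, and each true gate has value $\varnothing$.

Let $o$ and $o_x$ be the outputs for $c(\sigma)\ne\bot$ and for $x\in c(\sigma)$. Add the rules
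$$p_T\wedge o\to d,\qquad p_T\wedge o_x\wedge x\to d\quad(x\in\Omega).$$
With $N=T+1$ we obtain $[d]_N=c(\sigma)$. Each block accounts for two preventions, and the size is $O(\gamma+n2^{3n/k})$. ∎

**Proof of Theorem 3.**

*Membership.* Each $c(\sigma)$ is computable in polynomial time, so $\succ$ is decidable in polynomial space. A cycle can be guessed one value at a time. Theorem 1 and Savitch's theorem give membership in PSPACE.

*Hardness.* We reduce from acyclicity of a digraph $D$ on $\{0,1\}^m$ whose arcs are given by a Boolean circuit (cf. Papadimitriou and Yannakakis, 1986). To see that this problem is PSPACE-hard, give a deterministic polynomial-space machine a bounded step counter, so that its configuration graph is acyclic. Then add arcs from the accepting configurations to the initial one. A cycle exists iff the machine accepts.

Let $D'$ have vertex set $\{0,1\}^m\times\mathbb Z_3$, with an arc $(z,j)\to(z',j+1)$ for each arc $z\to z'$ of $D$. It has a cycle iff $D$ does, and it has no loops or 2-cycles. Put $\Omega=\{1,\dots,m\}\times\{0,1\}\times\mathbb Z_3$. The *codeword* of a vertex $(z,j)$ is $Y(z,j)=\{(i,z_i,j):1\le i\le m\}$. Define $c(\sigma)$ by three cases.

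1. If $\sigma$ contains no codeword, then $c(\sigma)=\bot$.
2. If $\sigma$ contains exactly two codewords $Y(v),Y(w)$ and $v\to w$ is an arc, then $c(\sigma)=Y(v)$.
3. Otherwise, $c(\sigma)$ is the union of the codewords contained in $\sigma$.

For each $j$, the words $z$ with $Y(z,j)\subseteq\sigma$ form a product set. So $c$ is computable in polynomial time. The construction of Theorem 2(ii), with $k=2n$, yields in polynomial time a flat context realising $c$.

Every value other than $\bot$ is a nonempty union of codewords, so $\bot$ lies on no cycle of $\succ$. In case 3, every other available set is a proper subset of $c(\sigma)$.

In case 2, the vertices $v$ and $w$ have different last coordinates, so $Y(v)\cup Y(w)$ contains no third codeword. This union is therefore never a value of $c$. The only available set other than $Y(v)$ is $Y(w)$.

Cardinality thus never increases along $\succ$, and a cycle can use only steps $Y(v)\succ Y(w)$ with $v\to w$. Conversely, every arc gives such a step, with $\sigma=Y(v)\cup Y(w)$. By Theorem 1, $c$ has a prevention-free realisation iff $D$ is acyclic.

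*Last assertion.* Let $D$ be one cycle through all $2^m$ vertices, so that $n=6m$ and $c$ is not ranked. Every cycle of $\succ$ passes through at least $2^m$ values. Hence $\succ$ is acyclic on the values taken on any family of fewer than $2^m$ scenarios. A linear extension gives a ranking that agrees with $c$ on that family. ∎

## Proof of the Size–Prevention Trade-off

We use the following fact (Bollobás, 1988). There is $\eta>0$ such that, for infinitely many $m$, some simple 3-regular graph $(V,E)$ on $m$ vertices has at least $\eta|U|$ edges leaving each set $U$ of at most $m/2$ vertices.

Fix such a graph with $m$ large, and put
$$\beta=\frac{\eta}{12\eta+36},\qquad q=\lceil2^{64/\beta}\rceil,\qquad [q]=\{1,\dots,q\}.$$
There is a fluent $x_{e,\alpha}$ for each edge $e$ and each labelling $\alpha:e\to[q]$ of its two endpoints. Thus $n=3mq^2/2$. Define
$$\Phi_n=\bigwedge_{v\in V}\ \bigvee_{i\in[q]}\ \bigwedge_{e\ni v}\ \bigvee_{\alpha:\ \alpha(v)=i}x_{e,\alpha}.$$
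Its length is $O(n)$.

**Proof of Theorem 4(i).**

*Step 1: scenarios with one backing.* For $z\in[q]^V$ and an orientation $P$ of the graph, put
$$W(z)=\{x_{e,z|_e}:e\in E\},$$
$$X(z,P)=W(z)\cup\{x_{e,\alpha}: e\text{ is directed from }u\text{ to }v,\ v\text{ is not a sink},\ \alpha(u)=z(u)\}.$$
We claim that $W(z)$ is the only backing contained in $X(z,P)$. It clearly satisfies $\Phi_n$. Let $\tau\subseteq X(z,P)$ satisfy $\Phi_n$, and let $i_v$ witness the conjunct of $v$.

Every vertex $v$ has an incident edge on which all fluents of $X(z,P)$ have $\alpha(v)=z(v)$. Take an outgoing edge, or any edge if $v$ is a sink. Hence $i_v=z(v)$.

Now let $e$ be directed from $u$ to $v$. The set $\tau$ contains some $x_{e,\alpha}$ with $\alpha(v)=z(v)$. Every fluent of $X(z,P)$ on $e$ has $\alpha(u)=z(u)$. So $x_{e,z|_e}\in\tau$. Thus $W(z)\subseteq\tau$, which proves the claim.

*Step 2: a record and a gate for each $z$.* Take a context of size $s$ as in the statement. It has at most $s^2/2$ possible preventions, so its number $\rho$ of distinct records is at most $s^{2k}$. Let $\nu=O(s^2)$ bound the number of gates of each $\Gamma_R$. Suppose, for a contradiction, that
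$$\rho\nu<\exp(\beta m/64).\tag{1}$$

For each $z$, choose a record $R_z$ that equals $R(X(z,P))$ for at least a fraction $1/\rho$ of the orientations. Call these orientations *good* for $z$. If $P$ is good, then $\Gamma_{R_z}$ outputs $W(z)$ on $X(z,P)$. By replay, it also outputs $W(z)$ on $W(z)$.

Evaluate $\Gamma_{R_z}$ on $W(z)$. Descend from the output, always moving to a contributing child whose value has largest cardinality. Stop at the first gate $g_z$ whose value has at most $2|E|/3$ elements. Each move keeps at least half of the elements. So $g_z$ is active on $W(z)$, and for some $F_z\subseteq E$,
$$g_z(W(z))=\{x_{e,z|_e}:e\in F_z\},\qquad |E|/3\le|F_z|\le2|E|/3.$$

*Step 3: mixed vertices.* Call a vertex *mixed* if it meets both $F_z$ and $E\setminus F_z$. Let $V_*$ be the set of mixed vertices, and $V_1$ the set of vertices with all three edges in $F_z$. To bound $|V_*|$ we may exchange $F_z$ with its complement, so assume $|V_1|\le m/2$.

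Counting endpoints gives $3(|V_1|+|V_*|)\ge2|F_z|\ge m$. Every edge leaving $V_1$ ends in $V_*$, so $\eta|V_1|\le3|V_*|$. Hence $|V_*|\ge\eta m/(3\eta+9)=4\beta m$. Since the degree is 3, there is an independent set $I_z$ of at least $\beta m$ mixed vertices.

*Step 4: a good orientation that fits the gate.* An orientation *fits* at $v\in I_z$ if the edges of $F_z$ at $v$ point towards $v$ and the other edges at $v$ point away. For a uniformly random orientation, these events are independent and each has probability $1/8$.

By the Chernoff bound, the probability of fewer than $\beta m/16$ fits is at most $\exp(-\beta m/64)$. By (1), this is less than $1/\rho$. So some good orientation $P_z$ fits on a set $M_z\subseteq I_z$ with $|M_z|\ge\beta m/16$.

*Step 5: a collision.* Assign to $z$ the tuple $(R_z,\ g_z,\ F_z,\ M_z,\ z|_{V\setminus M_z})$. By (1) and the choice of $q$, the number of possible tuples is at most
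$$\rho\nu\cdot2^{3m/2}\cdot2^m\cdot q^{m-\beta m/16}\ \le\ 2^m\cdot2^{5m/2}\cdot2^{-4m}\,q^m\ <\ q^m.$$
So two labellings $z\ne z'$ share $R$, $g$, $F$ and $M$, and agree outside $M$. In $\Gamma_R$, put $A=g(W(z))$ and $A'=g(W(z'))$. The labellings differ at a vertex of $M$, and this vertex meets $F$. Hence $A\ne A'$.

We have $A'\subseteq X(z,P_z)$. Indeed, let $e\in F$. If $e$ has no endpoint in $M$, then $x_{e,z'|_e}\in W(z)$. Otherwise $e=uv$ with $v\in M$ and $u\notin M$, since $M$ is independent. As $P_z$ fits at the mixed vertex $v$, the edge $e$ points to $v$ and $v$ is not a sink. Also $z'(u)=z(u)$. So $x_{e,z'|_e}\in X(z,P_z)$.

The output of $\Gamma_R$ on $X(z,P_z)$ is $W(z)$, and $g$ is active on $W(z)$. Proposition 3(ii) therefore gives $g(X(z,P_z))=A$. Since $A\subseteq A\cup A'\subseteq X(z,P_z)$, replay at the gate $g$ gives
$$g(A\cup A')=A.$$
Exchanging $z$ and $z'$ gives $g(A\cup A')=A'$, a contradiction.

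Thus (1) fails, and $Cs^{2k+2}\ge\exp(\beta m/64)$ for an absolute constant $C$. As $m$ is large and proportional to $n$, we obtain $s\ge2^{\varepsilon n/(k+1)}$ for a constant $\varepsilon>0$. ∎

**Proof of Theorem 4(ii).** A context of size $s$ has at most $s^2$ inputs, so $s\ge\sqrt n$. Together with (i), this gives the lower bound.

For $k=0$, Theorem 1(e) gives a flat context of size $O(n2^n)$.

For $k\ge1$, we need a small Boolean circuit. Each conjunct of $\Phi_n$ has a bounded number of fluents. So $\Phi_n$ is equivalent to a conjunction of $O(n)$ positive clauses of bounded width. We use the standard criterion for minimal transversals (see Boros et al., 1998): an input $x\in\sigma$ lies in a backing contained in $\sigma$ iff, for some clause $C\ni x$,
$$(\sigma\setminus C)\cup\{x\}\vDash\Phi_n.$$

[$\Rightarrow$] If $x$ lies in a backing $W\subseteq\sigma$, minimality gives a clause with $C\cap W=\{x\}$. Then $W\subseteq(\sigma\setminus C)\cup\{x\}$.

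[$\Leftarrow$] Any backing contained in $(\sigma\setminus C)\cup\{x\}$ meets $C$, and so contains $x$.

Hence a Boolean circuit of size $O(n^2)$ computes $K_{\Phi_n}$. Theorem 2(ii) gives a flat context of size $O(n^2+n2^{3n/k})$ with at most $k$ preventions in each run. This matches the lower bound up to a constant factor in the exponent. ∎
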